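# Bias Correction Meets Interpolation: Exact Risk of Functional Transfer Learning as the Lasso Penalty Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Source data allow a functional linear model to carry more principal components than there are target curves. The transfer estimator of Hu and Lin (2024) corrects such a long source fit with a lasso penalty of order $n^{-1/2}$. We ask what happens when the penalty is lowered, down to the point where the correction interpolates the target sample. For Gaussian target data, we find the prediction error and the slope error, with exact constants, at every penalty of smaller order. If the eigenvalues are asymptotically proportional to $k^{-\alpha}$ and the noise variance is $\sigma^2$, the interpolating correction has excess prediction error $\alpha\sigma^2$ in the limit. The limit is the same for a perfect source as for any contrast of order $o(n^{(\alpha+1)/2})$, and this order is sharp. For an $\ell_q$ penalty the constant is $\alpha-2+2/q$, which to our knowledge was known only for $q=2$. We also locate the penalty at which negative transfer begins.

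## 1 Introduction

Functional linear regression is usually regularized by keeping a few principal components (Hall and Horowitz 2007). When related samples are available, one can fit them first and use the target sample to estimate an offset (Li, Cai, and Li 2022; Lin and Reimherr 2024). Other forms of functional transfer are studied by Jiao and McKeague (2025) and Yang and Zhou (2026).

The estimator of Hu and Lin (2024) has two unusual features. Its components come from the sources, so their number $m$ may exceed the target sample size $n$. Its lasso acts on unstandardized scores, so a single penalty $\tau$ suppresses late components more strongly than early ones. Hu and Lin prove upper bounds for $\tau\asymp n^{-1/2}$, and for $\tau=0$ with $m\ll n^{1/2}$. This leaves a natural question. *If the long expansion is kept, how far can the penalty be lowered, and what is lost by removing it?*

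The end of this path is a minimum-norm interpolant. For the $\ell_2$ norm and eigenvalues $k^{-\alpha}$, the test error tends to $\alpha\sigma^2$. Mallinar et al. (2022) call this tempered overfitting; see Cheng and Montanari (2024) for rigorous ridge formulas and Wang, Sonthalia, and Hu (2024) for the ridge path. For the $\ell_1$ norm, the sharp results we know require isotropic designs (Li and Wei 2021; Wang, Donhauser, and Yang 2022; Kur and Pathak 2026) or bounded condition numbers (Celentano, Montanari, and Wei 2023). For anisotropic designs there are sufficient conditions for the excess error to vanish (Koehler et al. 2021; Barzilai and Shamir 2026; Adamczak et al. 2026). Adamczak et al. note that their conditions do not cover power laws with $\alpha>2-2/q$. For Gaussian designs, we determine the limit throughout that range.

There are two technical difficulties. First, the effective number of parameters ranges from a slowly diverging sequence up to $n$, so errors must be controlled on a relative scale. Second, Gaussian comparison describes the estimator only in the prediction norm, which barely sees the late components that could dominate the slope error. We control these by a separate coordinatewise tail bound that remains valid at $\tau=0$.

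Our contributions are the following.

- We give exact first-order errors for all $0\le\tau\ll n^{-1/2}$, and a tuning-free identity between test and training error.
- We find the penalty at which a perfect source yields negative transfer, and the size at which the contrast begins to affect prediction.
- Under only the eigenvalue bounds of Hu and Lin, we show that the interpolation error can oscillate with $n$, but that its logarithmic average is determined by $\alpha$.

**Notations.** We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\|\cdot\|_2$ also for the $L^2[0,1]$ norm, and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. The variable $z$ is standard normal. Limits are taken as $n\to\infty$, and the positive constants $c,C$ may change between appearances.

## 2 Methodology Under a Vanishing Penalty

### 2.1 Models

The target sample and the $L$ source samples are independent, each i.i.d., and satisfy
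$$Y_i-\mathbb EY=\langle X_i-\mathbb EX,b\rangle+\epsilon_i,\qquad Y_i^{(l)}-\mathbb EY^{(l)}=\langle X_i^{(l)}-\mathbb EX^{(l)},w^{(l)}\rangle+\epsilon_i^{(l)}.$$
The errors are centered and independent of the covariates. The sample sizes are $n$ and $n_l\ge2$. Put $N=\sum_ln_l$ and $\pi_l=n_l/N$.

The covariance operators $K$ and $K^{(l)}$ have a common complete eigenbasis $(\phi_k)$, with eigenvalues $\lambda_k$ and $\lambda_k^{(l)}$. Let $b_k=\langle b,\phi_k\rangle$. The contrasts and the pooled contrast are
$$\delta_k^{(l)}=\langle b-w^{(l)},\phi_k\rangle,\qquad \bar\delta_k=\frac{\sum_l\pi_l\lambda_k^{(l)}\delta_k^{(l)}}{\sum_l\pi_l\lambda_k^{(l)}}.$$

### 2.2 The Two-Step Estimator

Let $\hat A$ and $\hat G$ be the $\pi_l$-weighted averages of the unbiased sample versions of $K^{(l)}$ and $\operatorname{cov}(X^{(l)},Y^{(l)})$. Let $(\hat a_k,\hat\phi_k)$ be the ordered eigenpairs of $\hat A$, and let $\hat\Xi=(\langle X_i-\bar X,\hat\phi_k\rangle)\in\mathbb R^{n\times m}$.

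**Step 1.** Compute the source coefficients $\hat w_k=\langle\hat G,\hat\phi_k\rangle/\hat a_k$ for $k\le m$.

**Step 2.** Compute
$$\hat\delta\in\arg\min_{v\in\mathbb R^m}\ \frac1{2n}\|Y-\bar Y-\hat\Xi(\hat w+v)\|_2^2+\frac\tau q\|v\|_q^q,\tag{1}$$
and return $\hat b=\sum_{k\le m}(\hat w_k+\hat\delta_k)\hat\phi_k$.

The case $q=1$ is Algorithm 1 of Hu and Lin. At $\tau=0$ we take the end of the path, namely the exact fit with the smallest $\|v\|_q$. The excess prediction error, test error and training error are
$$\mathcal E=\langle\hat b-b,K(\hat b-b)\rangle,\qquad\mathcal R=\sigma^2+\mathcal E,\qquad\mathcal T=n^{-1}\|Y-\bar Y-\hat\Xi(\hat w+\hat\delta)\|_2^2.$$

### 2.3 Effective Degrees of Freedom

Let $\psi(z;t)=\arg\min_x\{(z-x)^2/2+t|x|^q/q\}$, which is soft thresholding when $q=1$. For $u>0$, put $t_k=(u/\sqrt{\lambda_k})^q$ and
$$d=\sum_{k\ge1}\mathbb E\,z\psi(z;t_k),\qquad Q=\sum_{k\ge1}\mathbb E\,\psi(z;t_k)^2,\qquad W=\sum_{k\ge1}\frac{\mathbb E\,\psi(z;t_k)^2}{\lambda_k}.\tag{2}$$
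We use $W$ only for $q=1$. In that case $d=\sum_k\mathbb P(|z|>t_k)$.

Under the assumptions below, $d(u)$ decreases continuously from $\infty$ to $0$. Let $u_n$ solve $d(u_n)=n$. Given $\tau\ge0$, choose any $u\ge u_n$ with
$$\tau=\Big(1-\frac dn\Big)u^q\Big(\frac s{\sqrt n}\Big)^{2-q},\qquad s^2=\frac{\sigma^2}{1-Q/n}.\tag{3}$$
A solution exists by continuity, and $\tau=0$ corresponds to $d=n$. These are the state evolution equations (Bayati and Montanari 2012), written for our penalty at zero signal.

## 3 Theoretical Properties

Assumptions 2 and 3 come from Hu and Lin. Assumption 1 strengthens their sub-Gaussian condition on the target. Assumption 4 asks for a long expansion that the sources estimate well. Its condition on $N$ follows from their condition $m^{2(\alpha+1)}=o(N)$ when $\alpha\ge2$ and $h=O(1)$.

**Assumption 1.** The target curve $X$ is Gaussian and $\epsilon\sim N(0,\sigma^2)$, with $K$ and $\sigma>0$ fixed.

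**Assumption 2.** For some $\alpha>1$, we have $\lambda_k\le c_1k^{-\alpha}$ and $\lambda_k-\lambda_{k+1}\ge c_1^{-1}k^{-\alpha-1}$. The same bounds hold for every $\lambda^{(l)}$.

**Assumption 3.** For some $\beta>\alpha/2+1$, we have $|b_k|\le c_2k^{-\beta}$. For every $l$, $\|\delta^{(l)}\|_1\le h$, $\mathbb E\langle X^{(l)}-\mathbb EX^{(l)},\phi_k\rangle^4\le c_3(\lambda_k^{(l)})^2$ and $\mathbb E(\epsilon^{(l)})^4\le c_3$. The bound $h$ may depend on $n$.

**Assumption 4.** $m/n\to\infty$, $\log m=O(\log n)$ and $n(1+h^2)m^{\max(5,\alpha+2)}=o(N)$.

We fix $q\ge1$ such that
$$\alpha_q:=\alpha-2+2/q>0.$$
This is automatic for $q\le2$.

Let $D=\operatorname{diag}(\lambda_1^{1/2},\dots,\lambda_m^{1/2})$. Given the sources, Step 2 is a penalized regression in the model
$$y=\Xi\delta+\epsilon\in\mathbb R^{n-1},\qquad\|\Gamma-I\|_F=o(n^{-1/2}),\qquad\sigma_n^2=\sigma^2+o(n^{-1}),\tag{4}$$
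where $\Xi$ has i.i.d. $N(0,D\Gamma D)$ rows and $\epsilon\sim N(0,\sigma_n^2I)$ is independent of $\Xi$ (Lemma S.2). Our first result shows that no coordinate absorbs much noise, even when the fit interpolates.

**Proposition 1.** *In model (4), under Assumption 2, let $q=1$, $m/n\to\infty$, $0\le\tau=o(n^{-1/2})$ and $\|\delta\|_1=o(\sqrt n/u)$. Fix $C_0>0$. For large $n$, all $k\le m$ and all $|\delta_k|\le a\le C_0\lambda_k^{-1/2}$,*
$$\mathbb P(|\hat\delta_k-\delta_k|>a)\le C\exp\{-c(t_k^2+n\lambda_ka^2)\}+Ce^{-cn}.$$

Combined with Gaussian comparison, this gives the errors of the two-step estimator.

**Theorem 1.** *Suppose Assumptions 1–4 hold, $0\le\tau=o(n^{q/2-1})$ and $nh^2=o(d^{\alpha+2/q})$. Then*
$$\mathcal E=(1+o_P(1))\frac{\sigma^2Q}{n-Q},\qquad\mathcal T=s^2\Big(1-\frac dn\Big)^2+o_P(1).$$
*If $q=1$ and $nh^2=o(d^{\alpha+1})$, then also*
$$\|\hat b-b\|_2^2=(1+o_P(1))\frac{\sigma^2W}{n-Q}.$$

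For a power law the sums can be evaluated.

**Corollary 1.** *Under the respective conditions of Theorem 1, suppose $k^\alpha\lambda_k\to c_0$. Then*
$$\mathcal E=(1+o_P(1))\frac{\sigma^2\alpha_qd}{(1+\alpha_q)n-\alpha_qd},\qquad\mathcal R+\alpha_q\sqrt{\mathcal R\mathcal T}\xrightarrow{P}(1+\alpha_q)\sigma^2.$$
*For $q=1$,*
$$\|\hat b-b\|_2^2=(1+o_P(1))\,\frac{\alpha+2}{2\alpha+1}\cdot\frac{\sigma^2}{c_0(\mathbb E|z|^{2/\alpha})^\alpha}\cdot\frac{d^{\alpha+1}}{(\alpha+1)n-\alpha d}.$$
*In particular, $\mathcal E\to\alpha_q\sigma^2$ in probability at $\tau=0$. For the lasso, the limit is $\alpha\sigma^2$ whenever $h=o(n^{(\alpha+1)/2})$.*

Thus the lasso with decay $\alpha$ traces the same curve of test error against training error as ridge regression with decay $\alpha+1$. For Brownian motion, $\alpha=2$. The interpolating lasso then has test error $3\sigma^2$, against $2\sigma^2$ for ridge, and its squared slope error is asymptotic to $(2\pi^3/5)\sigma^2n^2$.

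Within model (4), the proofs use only that $\lambda_k\asymp k^{-\alpha}$ is decreasing and that $\alpha_q>0$. Taking $\Gamma=I$ therefore gives the same limits for ordinary Gaussian regression with a power-law spectrum.

Next we identify when a small penalty wastes a perfect source. The benchmark is the target-only minimax rate $n^{-(2\beta-1)/(\alpha+2\beta)}$ of Hall and Horowitz (2007).

**Corollary 2.** *Suppose Assumptions 1–4 hold, $q=1$, $h=0$ and $\tau=o(n^{-1/2})$. Then $d\asymp\min\{n,(n\tau^2)^{-1/\alpha}\}$. With probability tending to one, $\mathcal E\asymp d/n$ and $\|\hat b-b\|_2^2\asymp d^{\alpha+1}/n$. Consequently:*

- *the slope error is of larger order than the target-only rate if and only if $\tau\ll n^{-(\alpha+\beta)/(\alpha+2\beta)}$;*
- *the slope estimate is consistent if and only if $\tau\gg n^{-(2\alpha+1)/(2\alpha+2)}$;*
- *$\mathcal E\to0$ in probability if and only if $\tau\gg n^{-(\alpha+1)/2}$.*

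This does not conflict with the guarantee of Hu and Lin, who pair $\tau=0$ with a short expansion.

## 4 Large Contrasts and Irregular Spectra

### 4.1 The Effect of the Contrast

For the lasso, the condition $nh^2=o(d^{\alpha+2})$ in Theorem 1 has the right order. When $d\ll n$, we obtain the exact worst case at the boundary.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $q=1$.*

*(a) If $n^{-(\alpha+1)/2}\ll\tau\ll n^{-1/2}$ and $nh^2=O(d^{\alpha+2})$, then*
$$\frac{\sigma^2Q}n-o_P\Big(\frac dn\Big)\le\mathcal E\le\frac{\sigma^2Q}n+\tau\|\bar\delta\|_1+o_P\Big(\frac dn\Big).$$
*There are source slopes with $\|\bar\delta\|_1\le h$ for which $\mathcal E=\sigma^2Q/n+\tau h+o_P(d/n)$.*

*(b) For any $\tau\ge0$, there are source slopes with contrasts at most $h$ for which $\mathcal E\ge ch^2n^{-\alpha-1}-o_P(n^{-1})$.*

Part (a) shows that lowering the penalty can help. For $n^{-1/2}\ll h\lesssim1$, choose $\tau$ so that $d\asymp(nh^2)^{1/(\alpha+2)}$. Then $\mathcal E$ has order $n^{-1}(nh^2)^{1/(\alpha+2)}$, whereas the bound of Hu and Lin at $\tau\asymp n^{-1/2}$ has order $n^{-1}(nh^2)^{1/2}$.

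### 4.2 Spectra Without a Limit

Assumption 2 does not force $k^\alpha\lambda_k$ to converge. Let $s_n^2$ denote $s^2$ at $q=1$ and $\tau=0$, so that Theorem 1 gives $\mathcal R=s_n^2+o_P(1)$.

**Theorem 3.** *Under Assumption 2,*
$$\sum_{j=1}^n\frac{s_j^2}j=(\alpha+1)\sigma^2\log n+O(1).$$
*There are spectra satisfying Assumption 2 for which $s_n^2$ does not converge.*

## 5 Conclusion

We have described the two-step estimator from just below the penalty of Hu and Lin down to interpolation. Lowering the penalty first reduces the cost of the contrast and later causes negative transfer. At the end of the path, the excess error is $\alpha\sigma^2$ however good the source is. The results require Gaussian target data, a deterministic penalty and a polynomially large source sample. We have not established the constants for non-Gaussian scores, and we report no numerical experiments.

# Supplementary Material

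## Preliminaries on Proofs

Put $p=2/\alpha$ and $\rho=d/n\le1$. Summing the gaps in Assumption 2 gives $\lambda_k\asymp\lambda_k^{(l)}\asymp k^{-\alpha}$, and hence $\|\bar\delta\|_1\le Ch$. If $\tau=o(n^{q/2-1})$, then (3) forces $u\to0$. Lemma S.3 then gives
$$d\to\infty,\qquad u\asymp d^{-\alpha/2},\qquad Q\asymp d-Q\asymp d,\qquad\sigma\le s\le C.$$

We condition on the sources, on an event of probability tending to one where the bounds of Lemma S.2 hold with deterministic rates. It therefore suffices to treat an arbitrary deterministic sequence of models (4) with $\|\delta\|_1\le Ch+o(n^{-1/2})$. Write $\hat x=\hat\delta-\delta$ and
$$\ell(x)=\frac{\|\epsilon-\Xi x\|_2}{\sqrt n},\qquad\tilde\ell(x)=\frac{\big\|\,\|\Gamma^{1/2}Dx\|_2\,g'-\epsilon\big\|_2-\langle g,\Gamma^{1/2}Dx\rangle}{\sqrt n}.$$
Here $g\in\mathbb R^m$ and $g'\in\mathbb R^{n-1}$ are standard Gaussian vectors, independent of each other and of $\epsilon$.

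We use the Gaussian min–max theorem (Gordon 1988; Thrampoulidis, Oymak, and Hassibi 2015) in the following form. Conditionally on $\epsilon$, for compact $S$, continuous $P$ and real $a$,
$$\mathbb P\{\min_S(\ell+P)\le a\}\le2\,\mathbb P\{\min_S(\tilde\ell+P)\le a\}.\tag{S.1}$$
If $S$ is also convex and $a\ge0$, then
$$\mathbb P\{\min_S\ell>a\}\le2\,\mathbb P\{\min_S\tilde\ell>a\}.\tag{S.2}$$
To obtain this form, write $\ell$ as a maximum over the unit ball. The auxiliary objective is then $\max(\tilde\ell,0)$, and monotone limits in $a$ give the displayed inequalities.

## Proof of Theorem 1

*Proof.* Put $\ell_0=s(1-\rho)$, $\gamma=u^qs^{1-q}n^{q/2-1}$ and $P^\circ(x)=\gamma\|x\|_q^q/q$. By (3), $\tau=\ell_0\gamma$. Thus $\hat x$ is the minimizer in Lemma S.1 below, with $P(x)=P^\circ(x+\delta)$. The condition on $h$ gives $P^\circ(\delta)=o(\rho)$.

Let $\zeta_k=\psi(g_k;t_k)$ and $x_k^g=s\zeta_k/\sqrt{n\lambda_k}$. The map $g\mapsto\zeta$ is 1-Lipschitz. By Lemma S.3 and Chebyshev's inequality,
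$$\langle g,\zeta\rangle=d+o_P(d),\qquad\|\zeta\|_2^2=Q+o_P(d).$$
The optimality condition for $\psi$ gives $t_k|\zeta_k|^q=g_k\zeta_k-\zeta_k^2$. Also, $P^\circ(x^g)=s\sum_kt_k|\zeta_k|^q/(qn)$. Since $(P^\circ)^{1/q}$ is a norm, conditions (i), (iii) and (iv) of Lemma S.1 hold with
$$r^2=s^2Q/n,\qquad\kappa=s\rho,\qquad P_0=s(d-Q)/(qn).$$

The same optimality condition shows that $D(g-\zeta)/\sqrt n$ is a subgradient of $P^\circ$ at $x^g$. By Hölder's inequality, its inner product with $\delta$ has absolute value at most
$$qP^\circ(x^g)^{1-1/q}P^\circ(\delta)^{1/q}=o_P(\rho).$$
This proves (ii). Lemma S.1 with $f=\|\cdot\|_2$, together with Lemma S.2, now gives the formulas for $\mathcal E$ and $\mathcal T$.

For the slope error, let $q=1$ and fix $M$. Applying Lemma S.1 to $f(\theta)=M^{-1}(\sum_{t_k\le M}t_k^2\theta_k^2)^{1/2}$ gives
$$u^2\sum_{t_k\le M}\hat x_k^2=\frac{s^2}n\sum_{t_k\le M}t_k^2\,\mathbb E\zeta_k^2+o_P(\rho).\tag{S.3}$$
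For large $C_0$, the event $\Omega=\{\|D\hat x\|_2\le C_0\}$ has probability tending to one. Integrating Proposition 1 over $a$ yields
$$\mathbb E\,\hat x_k^2\mathbf 1_\Omega\le\delta_k^2+\frac{Ce^{-ct_k^2}}{n\lambda_k}+\frac{Ce^{-cn}}{\lambda_k}.$$
We have $u^2\|\delta\|_2^2=o(\rho)$, and $m$ grows polynomially. By (S.10),
$$u^2\sum_{k\le m,\ t_k>M}\mathbb E\,\hat x_k^2\mathbf 1_\Omega\le(\varepsilon_M+o(1))\rho,\qquad\varepsilon_M\to0\text{ as }M\to\infty.$$
The terms of $u^2W/n$ with $t_k>M$ satisfy the same bound. Let $n\to\infty$ and then $M\to\infty$ in (S.3). This gives $u^2\|\hat x\|_2^2=s^2u^2W/n+o_P(\rho)$. Since $u^2W\asymp d$, the claim follows. ∎

The next lemma follows the near-minimizer method of Miolane and Montanari (2021). Here it is needed at scale $\rho$, without restrictions on $m/n$, and at zero penalty.

**Lemma S.1.** *In model (4), let $\rho\le1$ and $n\rho\to\infty$. Let $P\ge0$ be convex with compact sublevel sets. Let $\hat x$ minimize $\ell^2/(2\ell_0)+P$ if $\ell_0>0$, and minimize $P$ subject to $\ell=0$ if $\ell_0=0$. Suppose that $\theta^g=Dx^g$ is an $O(n^{-1/2})$-Lipschitz function of $g$, and that the following hold for deterministic $s$ and $r^2,\kappa,P_0=O(\rho)$.*

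*(i) The quantities $\|\theta^g\|_2^2$, $\langle g,\theta^g\rangle/\sqrt n$ and $P(x^g)$ equal $r^2$, $\kappa$ and $P_0$, respectively, up to $o_P(\rho)$.*

*(ii) Uniformly in $x$, $P(x)\ge P_0+\langle g/\sqrt n-\theta^g/s,\,Dx-\theta^g\rangle-o_P(\rho)$.*

*(iii) $s=\sqrt{\sigma^2+r^2}+o(1)$ and $\ell_0=\sqrt{\sigma^2+r^2}-\kappa+o(\sqrt\rho)$.*

*(iv) Either $\ell_0\ge c$, or $P((1+\varepsilon)x^g)\le P_0+C\varepsilon+o_P(1)$ for each $\varepsilon\in(0,1)$.*

*Then $\ell(\hat x)=\ell_0+o_P(1)$. For every deterministic sequence of seminorms $f\le\|\cdot\|_2$,*
$$f(D\hat x)^2=\mathbb Ef(\theta^g)^2+o_P(\rho).$$

*Proof.* Put $\hat\sigma^2=\|\epsilon\|_2^2/n$, $\theta=Dx$ and $\varphi(\theta)=(\hat\sigma^2+\|\theta\|_2^2)^{1/2}$. Uniformly in $a\ge0$,
$$n^{-1}\|ag'-\epsilon\|_2^2=\hat\sigma^2+a^2+O_P(n^{-1/2})(a+a^2).$$
Moreover, $\|\Gamma^{1/2}-I\|_F=o(n^{-1/2})$, so $\|(\Gamma^{1/2}-I)g\|_2=o_P(1)$. Hence, uniformly in $x$,
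$$\tilde\ell(x)=\varphi(\theta)-\langle g,\theta\rangle/\sqrt n+O_P(n^{-1/2})\|\theta\|_2.\tag{S.4}$$
Define $\hat\ell=(\hat\sigma^2+r^2)^{1/2}-\kappa$, which depends only on $\epsilon$. Since $n^{-1/2}=o(\sqrt\rho)$, we have $\hat\ell=\ell_0+o_P(\sqrt\rho)$ and $\tilde\ell(x^g)=\hat\ell+o_P(\rho)$.

**Upper bound.** We claim that
$$\ell(\hat x)+P(\hat x)+\frac{(\ell(\hat x)-\ell_0)^2}{2\ell_0}\le\hat\ell+P_0+o_P(\rho),\tag{S.5}$$
where the fraction is read as zero if $\ell_0=0$. The left side is the optimal objective value plus $\ell_0/2$. Passing to subsequences, there are two cases. Fix $\varepsilon\in(0,1)$.

If $\ell_0\ge c$, apply (S.2) to $\{P\le P_0+\varepsilon\rho\}$, with $x^g$ as witness. With probability tending to one, this set contains a point with $\ell\le\hat\ell+\varepsilon\rho$. Comparison with that point bounds the left side of (S.5) by $\hat\ell+P_0+C\varepsilon\rho+o_P(\rho)$.

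If $\ell_0\to0$, then (iii) gives $\kappa=\sqrt{\sigma^2+r^2}+o(1)$, so $\rho\asymp1$. By (S.4),
$$\tilde\ell((1+\varepsilon)x^g)=\sqrt{\sigma^2+(1+\varepsilon)^2r^2}-(1+\varepsilon)\sqrt{\sigma^2+r^2}+o_P(1),$$
which is negative with probability tending to one. By (iv) and (S.2), with probability tending to one there is a point with $\ell=0$ and $P\le P_0+2C\varepsilon$. Comparison gives the same bound as before. As $\varepsilon$ is arbitrary, (S.5) follows.

**Lower bound.** Put $\Delta=\|\theta-\theta^g\|_2$. The Hessian of $\varphi$ is at least $\hat\sigma^2\varphi^{-3}I$. Using this within distance one of $\theta^g$, and convexity beyond, we get with probability tending to one
$$\varphi(\theta)-\varphi(\theta^g)-\frac{\langle\theta^g,\theta-\theta^g\rangle}{\varphi(\theta^g)}\ge2c\min(\Delta^2,\Delta).$$
Replacing the denominator by $s$ costs $o_P(\sqrt\rho)\Delta$. The error in (S.4) is at most $o_P(\rho)+o_P(\sqrt\rho)\Delta$. Add (ii) and absorb the terms linear in $\Delta$. Uniformly in $x$, this gives
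$$\tilde\ell(x)+P(x)\ge\hat\ell+P_0+c\min(\Delta^2,\Delta)-o_P(\rho).\tag{S.6}$$

**Combining the bounds.** By (S.5), $\hat x$ lies in the compact set $S=\{P\le C\}$ with probability tending to one. By (S.1) and (S.6), $\ell+P\ge\hat\ell+P_0-o_P(\rho)$ on $S$. Then (S.5) gives $\ell(\hat x)=\ell_0+o_P(1)$.

The Gaussian Poincaré inequality gives $\operatorname{Var}f(\theta^g)=O(1/n)=o(\rho)$. Thus, with probability tending to one, $\Delta\ge\varepsilon\sqrt\rho/2$ throughout
$$S_\varepsilon=\{x\in S:|f(Dx)-\mathbb Ef(\theta^g)|\ge\varepsilon\sqrt\rho\}.$$
By (S.1) and (S.6), $\ell+P\ge\hat\ell+P_0+c\varepsilon^2\rho$ on $S_\varepsilon$ with probability tending to one. So (S.5) excludes $\hat x$ from $S_\varepsilon$. Since $\mathbb Ef(\theta^g)=O(\sqrt\rho)$, squaring completes the proof. ∎

## Proof of Proposition 1 and Corollaries 1 and 2

*Proof of Proposition 1.* Leaving out one column is a standard device (e.g., Javanmard and Montanari 2018). We also freeze its coefficient and absorb the column into the noise, which avoids any appeal to curvature.

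**Step 1: a dual condition.** Let $\xi$ be the $k$th column of $\Xi$, and let $\Xi_-$ contain the others. By convex duality,
$$V(y'):=\min_v\Big\{\frac{\|y'-\Xi_-v\|_2^2}{2n\tau}+\|v\|_1\Big\}=\max_{\|\Xi_-^{\mathrm T}\nu\|_\infty\le1}\Big\{\langle y',\nu\rangle-\frac{n\tau}2\|\nu\|_2^2\Big\}.$$
At $\tau=0$ the minimum is over $\Xi_-v=y'$. Let $\nu(y')$ be the maximizer of least norm. It is a subgradient of $V$ at $y'$.

The coordinate $\hat\delta_k$ minimizes the convex function $v\mapsto V(y-v\xi)+|v|$. If $\hat\delta_k>\delta_k+a$, every subgradient of this function at $\delta_k+a\ge0$ is nonpositive. Hence
$$\langle\xi,\nu(y')\rangle\ge1,\qquad y'=y-(\delta_k+a)\xi.\tag{S.7}$$

**Step 2: decoupling.** Gaussian regression gives $\xi=\sqrt{\lambda_k}(\xi^\parallel+\omega Z)$. Here $Z$ is standard Gaussian and independent of $(\Xi_-,\epsilon)$, and $\omega\in[1/2,2]$. The vector $\xi^\parallel$ is a function of $\Xi_-$, with i.i.d. centered Gaussian entries of variance at most $2\|\Gamma-I\|_F^2=o(1/n)$.

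Put $\vartheta=a\omega\sqrt{\lambda_k}\le2C_0$ and $\epsilon'=\epsilon-\vartheta Z$. Then
$$y'=\epsilon'+\Xi_-\delta_--a\sqrt{\lambda_k}\,\xi^\parallel,\qquad Z=-\frac{\vartheta\,\epsilon'}{\sigma_n^2+\vartheta^2}+\frac{\sigma_nZ'}{\sqrt{\sigma_n^2+\vartheta^2}},$$
where $Z'$ is standard Gaussian and independent of $(\Xi_-,\epsilon')$.

The bounds in Steps 3 and 4 hold on an event determined by $(\Xi_-,\epsilon')$, of probability at least $1-Ce^{-cn}$. We include in this event $\|\xi^\parallel\|_2\le1$ and $\|\epsilon'\|_2\le C\sqrt n$. Every feasible $\nu$ then satisfies
$$|\langle y'-\epsilon',\nu\rangle|\le\|\delta\|_1+C_0\|\nu\|_2.\tag{S.8}$$

**Step 3: both $\nu(y')$ and $\nu(\epsilon')$ have norm at most $C/u$.** If $\rho\le1/2$, then $n\tau\ge cu\sqrt n$. From $V\ge0$ and (S.8), either vector satisfies
$$cu\sqrt n\,\|\nu\|_2^2\le C\sqrt n\,\|\nu\|_2+o(\sqrt n/u),$$
which gives the bound.

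If $\rho>1/2$, then $u^2\asymp n^{-\alpha}$. Take the first $4n$ columns of $\Xi_-$ and divide each by its $\sqrt{\lambda_j}$. The resulting Gaussian matrix has least singular value at least $c\sqrt n$. Feasibility gives $cn\|\nu\|_2^2\le\sum_{j\le4n+1}\lambda_j^{-1}\le Cn/u^2$.

**Step 4: $\langle\epsilon',\nu(y')\rangle\ge c\sqrt n/u$.** We apply (S.1) to $(\Xi_-,\epsilon')$, deleting index $k$ throughout. Put $\tilde g=\Gamma^{1/2}g$. For any $M>0$,
$$\langle\tilde g,Dv\rangle\le\Big\{\sum_j(|\tilde g_j|-Mt_j)_+^2\Big\}^{1/2}\|Dv\|_2+Mu\|v\|_1.$$
The square root is 2-Lipschitz in $g$. Its second moment is at most $4Q(Mu/2)\le CM^{-p}n$ by Lemma S.3. For a large constant $M$, it is therefore at most $\sqrt n/8$, except with probability $e^{-cn}$.

The least singular value bound for a two-column Gaussian matrix gives $\|xg'-\epsilon'\|_2\ge\frac12\sqrt{n(x^2+\sigma_n^2)}$ for all real $x$, except with probability $e^{-cn}$. Together, these bounds give
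$$\tilde\ell(v)\ge\sigma_n/4-Mu\|v\|_1/\sqrt n.$$
By (S.1), $\|\epsilon'-\Xi_-v\|_2\ge c\sqrt n$ whenever $\|v\|_1\le c\sqrt n/u$. Since $\tau\le Cu/\sqrt n$, it follows that $V(\epsilon')\ge c\sqrt n/u$. Two applications of (S.8), with Step 3, give
$$\langle\epsilon',\nu(y')\rangle\ge V(y')-o(\sqrt n/u)\ge V(\epsilon')-o(\sqrt n/u)\ge c\sqrt n/u.$$

**Step 5: the tail bound.** Substitute Step 2 into (S.7) and divide by $\sqrt{\lambda_k}\|\nu(y')\|_2$. By Steps 3 and 4,
$$\frac{\langle Z',\nu(y')\rangle}{\|\nu(y')\|_2}\ge c\big(t_k+a\sqrt{n\lambda_k}\big)-C.$$
Given $(\Xi_-,\epsilon')$, the left side is standard normal. This bounds the upper tail. The lower tail follows on replacing $(\delta,\epsilon)$ by $(-\delta,-\epsilon)$. ∎

*Proof of Corollary 1.* Insert the limits of Lemma S.3 into Theorem 1. For the identity, note that
$$\mathcal R+\alpha_q\sqrt{\mathcal R\mathcal T}=s^2(1+\alpha_q-\alpha_q\rho)+o_P(1),\qquad s^2=\frac{(1+\alpha_q)\sigma^2}{1+\alpha_q-\alpha_q\rho}+o(1).\qquad∎$$

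*Proof of Corollary 2.* If $\rho\le1/2$, then (3) gives $u\asymp\sqrt n\,\tau$. Otherwise $d\asymp n$ and $\sqrt n\,\tau\lesssim u\asymp n^{-\alpha/2}$. This gives the order of $d$. The rest follows from Theorem 1, since $Q\asymp d$, $W\asymp d^{\alpha+1}$ and $n-Q\asymp n$. ∎

## Proof of Theorems 2 and 3

*Proof of Theorem 2.* (a) Here $\rho\to0$ and $s\to\sigma$. Keep $P$ and $\ell_0$ from the proof of Theorem 1, but now set
$$\mu_k=\frac{\sqrt{n\lambda_k}\,\delta_k}s,\qquad\zeta_k=\psi(g_k+\mu_k;t_k)-\mu_k,\qquad x_k^g=\frac{s\zeta_k}{\sqrt{n\lambda_k}}.$$
The assumption on $h$ gives $J:=\sum_kt_k|\mu_k|=u\sqrt n\|\delta\|_1/s=O(d)$.

We have $|\zeta_k-\psi(g_k;t_k)|\le\min(|\mu_k|,2t_k)$. Also, $|g_k+\mu_k|>t_k$ requires $|g_k|>t_k/2$ or $|\mu_k|>t_k/2$. With Lemma S.3, these facts give
$$\sum_k\mathbb E(1+g_k^2)\zeta_k^2+\sum_k(1+t_k^2)\,\mathbb P(|g_k+\mu_k|>t_k)\le C(d+J).$$
By Stein's identity and the Poincaré inequality, each of $\|\zeta\|_2^2$, $\langle g,\zeta\rangle$ and $\sum_kt_k|\zeta_k+\mu_k|$ has mean and variance $O(d)$. For the last mean we use $|\zeta_k+\mu_k|\le|\psi(g_k;t_k)|+|\mu_k|$.

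Thus condition (i) of Lemma S.1 holds with the means as constants. Condition (ii) holds because $D(g-\zeta)/\sqrt n\in\partial P(x^g)$. The errors in (iii) are $O(\rho)=o(\sqrt\rho)$, and (iv) holds because $\ell_0\to\sigma$. Therefore
$$\mathcal E=\frac{s^2}n\sum_{k\le m}\mathbb E\zeta_k^2+o_P(\rho).$$

Differentiating the soft-thresholding risk in $\mu_k$, as in Donoho and Johnstone (1994), gives
$$\mathbb E\zeta_k^2-\mathbb E\psi(z;t_k)^2=\int_0^{|\mu_k|}2x\,\mathbb P(|z+x|\le t_k)\,dx.\tag{S.9}$$
The probability decreases in $x\ge0$ and has integral $t_k$ over $[0,\infty)$. By Chebyshev's integral inequality, (S.9) lies between $0$ and $t_k|\mu_k|$. Since $s^2J/n=\tau\|\delta\|_1/(1-\rho)$, both bounds follow.

For attainment, give all sources the same contrast, and specify it through the corresponding $\mu_k$. Choose $M_n\to\infty$ with $M_n^2=o(d)$ and $M_n^pd=o(m)$. Starting at the first $k$ with $t_k\ge M_n$, set $\mu_k=t_k$ for as long as $\sum t_k\mu_k\le u\sqrt n\,h/s$. Set the other entries to zero.

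This uses $o(d)$ indices, all with $t_k\asymp M_n$, and leaves $O(M_n^2)=o(d)$ of the budget unused. For these indices, (S.9) equals $(1-o(1))t_k^2$. The perturbation in Lemma S.2 changes $\mu$, and hence $\zeta$, by $o(1)$ in $\ell_2$. So the upper bound is attained.

(b) Give every source the contrast $\bar\delta_k=h/(2n)$ for $k\le2n$, and zero otherwise. By the optimality conditions, the signed active columns lie on one affine hyperplane in $\mathbb R^{n-1}$. Almost surely there are at most $n-1$ of them. Thus $\hat\delta$ vanishes on at least $n$ of the first $2n$ coordinates, and
$$\sum_{k\le m}\lambda_k(\hat\delta_k-\bar\delta_k)^2\ge\frac{\lambda_{2n}h^2}{4n}.$$
Lemma S.2 completes the proof. ∎

*Proof of Theorem 3.* Put $H(u)=d-Q=\sum_kt_k\mathbb E(|z|-t_k)_+$. Gaussian tails justify termwise differentiation, which gives $uQ'=-2H$ and $uH'\le H$. Hence
$$ud'=uH'-2H\le-H,\qquad\frac{d'}H=\Big(\log\frac H{u^2}\Big)'.$$
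Let $u_x$ solve $d(u_x)=x$ for real $x\ge1$. Since $H(u_x)\asymp x$ and $u_x^2\asymp x^{-\alpha}$,
$$\int_1^n\frac{\mathrm dx}{H(u_x)}=\log\frac{H(u_n)}{u_n^2}+O(1)=(\alpha+1)\log n+O(1).$$
Because $0\le Q'/d'\le2$, the map $x\mapsto H(u_x)$ is 1-Lipschitz. The integral therefore differs from $\sum_{j\le n}1/H(u_j)$ by $O(1)$. Finally, $s_j^2/j=\sigma^2/H(u_j)$, which proves the first claim.

For the second, let $\mathcal N_0(x)=x^{-p}+\varepsilon\operatorname{Re}x^{-p-\mathrm i}$ with $\varepsilon>0$ small. Then $-x\mathcal N_0'(x)\asymp x^{-p}$, so $\lambda_k=\{\mathcal N_0^{-1}(k)\}^2$ satisfies Assumption 2. Its counting function $\mathcal N$, defined in the proof of Lemma S.3, is within one of $\mathcal N_0$.

In (S.11), a term $x^{-v}$ of $\mathcal N$ contributes $u^{-v}\mathbb E|z|^v$ to $d$, and $2/(v+2)$ times this to $Q$. Hence
$$Q-\frac{2d}{p+2}=\varepsilon u^{-p}\operatorname{Re}\Big\{u^{-\mathrm i}\,\mathbb E|z|^{p+\mathrm i}\Big(\frac2{p+\mathrm i+2}-\frac2{p+2}\Big)\Big\}+O(1).$$
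The moment is nonzero because the Gamma function has no zeros. Thus $Q/d$ takes values on both sides of $2/(p+2)$, bounded away from it, for arbitrarily small $u$. Since $x\mapsto Q(u_x)$ is 2-Lipschitz, the oscillation persists along integers $x=n$. ∎

## Auxiliary Lemmas and Proofs

**Lemma S.2.** *Under Assumptions 1–4, conditionally on the sources, Step 2 is the estimator in model (4). The two bounds in (4) hold in probability, and $\sum_{k\le m}|\delta_k-\bar\delta_k|=o_P(n^{-1/2})$. Moreover,*
$$\mathcal T=\ell(\hat x)^2,\qquad\mathcal E=(1+o_P(1))\|D\hat x\|_2^2+o_P(n^{-1}),\qquad\|\hat b-b\|_2=\|\hat x\|_2+o_P(n^{-1/2}).$$

*Proof.* Write $\|f\|_K^2=\langle f,Kf\rangle$. The signs of the $\hat\phi_k$ do not affect $\hat b$, so assume $\langle\hat\phi_k,\phi_k\rangle\ge0$.

**Eigenfunctions.** We use a relative perturbation argument in the spirit of Jirak and Wahl (2023). Let $A=\sum_l\pi_lK^{(l)}$, with eigenvalues $a_k\asymp\lambda_k$. Put
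$$B=A+a_mI,\qquad\hat B=\hat A+a_mI,\qquad\eta=\|B^{-1/2}(\hat A-A)B^{-1/2}\|_F.$$
The fourth moment assumption gives $\mathbb E\langle\phi_j,(\hat A-A)\phi_k\rangle^2\le Ca_ja_k/N$. Since $\sum_ja_j/(a_j+a_m)\le Cm$, we get $\mathbb E\eta^2\le Cm^2/N$, so $m\eta=o_P(1)$. We work on the event where $m\eta$ is small.

From $(1-\eta)B\preceq\hat B\preceq(1+\eta)B$, we obtain $|\hat a_k-a_k|\le2\eta a_k$ for $k\le m$, and $\|B^{-1/2}(\hat A-A)\hat B^{-1/2}\|_F\le2\eta$. With $U_{jk}=\langle\phi_j,\hat\phi_k\rangle$, the latter bound implies
$$\sum_{k\le m}\sum_j\frac{(\hat a_k-a_j)^2U_{jk}^2}{a_k(a_j+a_m)}\le C\eta^2.$$
For $k\le m$ and $j\ne k$, the gap condition gives $|\hat a_k-a_j|\ge c(a_j+a_k)/m$. Also $(1-U_{kk})^2\le\sum_{j\ne k}U_{jk}^2$. Therefore
$$\sum_{k\le m}\big\{\|\hat\phi_k-\phi_k\|_2^2+\lambda_k^{-1}\|\hat\phi_k-\phi_k\|_K^2\big\}\le Cm^2\eta^2=O_P(m^4/N).$$
Let $\Gamma$ be the Gram matrix of the $\hat\phi_k/\sqrt{\lambda_k}$ in the $K$ inner product. It follows that $\|\Gamma-I\|_F=o_P(n^{-1/2})$.

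**Initial estimator.** Put $w_k=b_k-\bar\delta_k$, $w=\sum_kw_k\phi_k$ and $F=\hat G-\hat Aw$. Then $\mathbb EF=0$, and Assumption 3 gives $\mathbb E\langle F,\phi_j\rangle^2\le Ca_j(1+h^2)/N$. We have $\hat w_k=\langle w,\hat\phi_k\rangle+\langle F,\hat\phi_k\rangle/\hat a_k$, and
$$\sum_{k\le m}\frac{\langle F,\hat\phi_k\rangle^2}{\hat a_k^2}\le\frac C{a_m}\|B^{-1/2}F\|_2^2=O_P\Big(\frac{(1+h^2)m^{\alpha+1}}N\Big).$$
Define
$$e=b-\sum_{k\le m}(\hat w_k+\bar\delta_k)\hat\phi_k=\sum_{k>m}b_k\phi_k+\sum_{k\le m}b_k(\phi_k-\hat\phi_k)+\sum_{k\le m}(w_k-\hat w_k)\hat\phi_k.$$
The preceding bounds and Assumption 4 yield
$$\|e\|_2^2=O_P\Big(m^{1-2\beta}+\frac{(1+h^2)m^{\max(4,\alpha+1)}}N\Big)=o_P\Big(\frac1{nm}\Big).$$

**Reduction.** Let $\Pi$ be the $K$-orthogonal projection onto $\hat{\mathcal V}=\operatorname{span}(\hat\phi_1,\dots,\hat\phi_m)$. On $\hat{\mathcal V}$ we have $\|f\|_K^2\ge\lambda_m\|f\|_2^2/2$. On its $L^2$-orthogonal complement, $\|f\|_K^2\le C\langle f,\hat Bf\rangle\le C\lambda_m\|f\|_2^2$. Hence $\Pi$ has $L^2$ operator norm at most $C$.

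Write $\Pi e=\sum_{k\le m}e_k\hat\phi_k$, $e^\perp=e-\Pi e$ and $\delta_k=\bar\delta_k+e_k$. Then
$$\sum_k|e_k|\le C\sqrt m\,\|e\|_2=o_P(n^{-1/2}),\qquad\|e^\perp\|_2^2=o_P(1/n).$$
By Gaussianity, the errors $\epsilon_i+\langle X_i-\mathbb EX,e^\perp\rangle$ are independent of the scores $\langle X_i,\hat\phi_k\rangle$. Their variance is $\sigma_n^2=\sigma^2+\|e^\perp\|_K^2$. Expressing the centered data in an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$ gives $n-1$ i.i.d. rows, which is model (4). The error formulas follow from $\hat b-b=\sum_k\hat x_k\hat\phi_k-e^\perp$. ∎

**Lemma S.3.** *Let $\lambda_k\asymp k^{-\alpha}$ be decreasing and let $\alpha_q>0$. Then $d$ is continuous and strictly decreasing, and $Q\le d\le Cu^{-p}$ for all $u>0$. As $u\to0$, the following hold.*

*(a) $Q\asymp d-Q\asymp d\asymp u^{-p}$ and $\sum_k\mathbb Ez^2\psi(z;t_k)^2=O(d)$. If $m/d\to\infty$, the terms $k>m$ contribute $o(d)$ to $d$ and to $Q$.*

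*(b) For $q=1$, $u^2W\asymp d$. For each $c>0$ and $M\ge0$,*
$$\sum_{t_k>M}(1+t_k^2)e^{-ct_k^2}\le\varepsilon_Md,\qquad\text{with }\varepsilon_M<\infty\text{ and }\lim_{M\to\infty}\varepsilon_M=0.\tag{S.10}$$

*(c) If $k^\alpha\lambda_k\to c_0$, then $Q/d\to\alpha_q/(1+\alpha_q)$. For $q=1$, also*
$$u^pd\to c_0^{1/\alpha}\,\mathbb E|z|^p,\qquad\frac{u^2W}d\to\frac{\alpha+2}{(\alpha+1)(2\alpha+1)}.$$

*Proof.* Let $\mathcal N(x)=\#\{k:\sqrt{\lambda_k}>x\}\le Cx^{-p}$. For $y\in(0,1)$, the optimality condition shows that $\psi(z;t)/z>y$ if and only if
$$t<T:=|z|^{2-q}(1-y)y^{1-q}.$$
Hence
$$d=\mathbb E\,z^2\int_0^1\mathcal N(uT^{-1/q})\,dy,\qquad Q=\mathbb E\,z^2\int_0^12y\,\mathcal N(uT^{-1/q})\,dy.\tag{S.11}$$
Put $v_1=1-(q-1)p/q=\alpha_q/\alpha>0$ and $v_2=p/q$. Both integrands are bounded by
$$Cu^{-p}|z|^{1+v_1+v_2}y^{v_1-1}(1-y)^{v_2},$$
which is integrable, also with an extra factor $z^2$. This proves the upper bounds. Continuity and strict monotonicity hold termwise and pass to the sum. Restricting to $k>m$ replaces $\mathcal N$ by $(\mathcal N-m)_+$, so the truncation claim follows by dominated convergence.

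For a large constant $C$, at least $cu^{-p}$ indices have $1\le t_k\le C$. Each contributes at least a constant to $Q$, to $d-Q=\sum_kt_k\mathbb E|\psi(z;t_k)|^q$, and to $u^2W$. This proves the lower bounds. For $q=1$, we have $\#\{k:t_k<t\}\le Cu^{-p}t^p$. Summing over unit intervals of $t$ gives (S.10) and $u^2W\le Cd$.

In (c), $x^p\mathcal N(x)\to c_0^{1/\alpha}$ as $x\to0$. By dominated convergence in (S.11), $Q/d$ tends to twice the mean of a $\operatorname{Beta}(v_1,v_2+1)$ variable. This is
$$\frac{2v_1}{v_1+v_2+1}=\frac{2v_1}{2v_1+p}=\frac{\alpha_q}{1+\alpha_q}.$$
For $q=1$, the measure $u^p\sum_k\mathbf 1\{t_k\in\cdot\}$ converges on bounded intervals to $c_0^{1/\alpha}pt^{p-1}dt$, and (S.10) controls the tails. This gives the limit of $u^pd$. Using $\mathbb E|z|^{p+4}=(p+1)(p+3)\mathbb E|z|^p$, it also gives
$$\frac{u^2W}d\to\frac{\mathbb E\int_0^{|z|}pt^{p+1}(|z|-t)^2\,dt}{\mathbb E|z|^p}=\frac{2p(p+1)}{(p+2)(p+4)}=\frac{\alpha+2}{(\alpha+1)(2\alpha+1)}.\qquad∎$$
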